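\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Clip}{\mathcal{C}_{\mathrm{lip}}}
\newcommand{\Ccvx}{\mathcal{C}_{\mathrm{cvx}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{\large\sc Optimal Complexity of Multilevel Sample Average Approximation:\\ Clipping, Convexity and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an expected Lipschitz cost in $d$ variables from a hierarchy of biased samples with weak rate $\alpha$ and variance rate $\beta$. Sinha and Chakrabarty gave upper bounds for Multilevel Monte Carlo Sample Average Approximation (MLMC-SAA) in this setting. We determine the optimal sampling cost over all adaptive algorithms, for all $\alpha$ and $\beta$, up to constants independent of the dimension, the accuracy $\epsilon$ and the failure probability $\delta$. A clipped MLMC-SAA attains it using second moments only. In the critical case $\beta=1$ the cost is of order $(d\log\epsilon^{-1}+\log\delta^{-1})\epsilon^{-2}\log^2\epsilon^{-1}$, which removes a power of $\epsilon$ from the earlier bound. For convex costs we determine the optimal order in $d$ and $\epsilon$ at fixed confidence. When $\beta>1$ and $\alpha\ge\beta/2$, it is $\epsilon^{-2}\min\{d^{1/\beta},\epsilon^{-1/\alpha}\}$. It is thus sublinear in the dimension, although the gradients of consecutive levels are not assumed to be close.
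\end{abstract}

\section{Introduction}

Sample Average Approximation (SAA) treats the stochastic program
\begin{equation}\label{eq:problem}
\mathfrak p^*=\min_{x\in\X}\big\{F(x):=\E[f(x,\zeta)]\big\},\qquad \X\subset\mathbb R^d\text{ compact},
\end{equation}
by minimizing an empirical version of $F$ \cite{kleywegt,shapiro}. When $\zeta$ comes from a differential equation or from an inner expectation \cite{hu2020}, one can usually simulate only approximations $\zeta_\ell$. A sample of $\zeta_\ell$ costs $1/h_\ell$, where $h_\ell=m^{-\ell}$. The bias is of order $h_\ell^\alpha$, and consecutive levels differ by order $h_\ell^\beta$ in mean square. Multilevel Monte Carlo (MLMC) \cite{heinrich,giles} estimates a single expectation of this kind to accuracy $\epsilon$ at a cost of order
\begin{equation}\label{eq:M}
\M(\epsilon):=\begin{cases}\epsilon^{-2},&\beta>1,\\ \epsilon^{-2}\log^2(\epsilon^{-1}),&\beta=1,\\ \epsilon^{-2-(1-\beta)/\alpha},&\beta<1.\end{cases}
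\end{equation}

Sinha and Chakrabarty \cite{sc} combined MLMC with SAA for Lipschitz cost functions. Their main result \cite[Theorem 4]{sc} states that, for $\alpha\ge1/2$ and $m>2$, an $\epsilon$-optimal solution is found with probability $1-\epsilon^\gamma$ at a cost of order at most
\begin{equation}\label{eq:old}
(d+\gamma)\log(\epsilon^{-1})\times\begin{cases}\epsilon^{-2},&\beta>1,\\ \epsilon^{-2-\log 2/(\alpha\log m)},&\beta=1,\\ \epsilon^{-2-(1-\beta)/\alpha},&\beta<1.\end{cases}
\end{equation}
The argument uses Cram\'er's bound and needs finite moment generating functions. No lower bound is given.

More recently, \c Sen, Hu and Kuhn \cite{shk} obtained uniform high-probability bounds of order $\epsilon^{-2}$, up to logarithms, for MLMC estimators of nested expectations under a sub-Gaussian assumption. Kirchner, Nobile, Schwab and Vanzan \cite{knsv} analyse MLMC in Banach spaces. A different line of work applies MLMC to gradients. It includes Hu, Wang, Chen and He \cite{hu2024}, and Paing and Jacot \cite{pj}, who also prove a lower bound for a deterministic hierarchy of gradient oracles. Those methods require the gradients of consecutive levels to be close, which the assumptions of \cite{sc} do not imply. We know of no earlier determination of the optimal cost under the assumptions of \cite{sc}, with or without convexity. Our contributions are as follows.

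\begin{itemize}
\item[\textbf{(1)}] In section \ref{sec:lip}, we show that a clipped MLMC-SAA finds an $\epsilon$-optimal solution with probability $1-\delta$ at a cost of order
\[
(d+\log\delta^{-1})\M(\epsilon)\ \text{ if }\beta>1,\qquad (d\log\epsilon^{-1}+\log\delta^{-1})\M(\epsilon)\ \text{ if }\beta\le1.
\]
Exponential moments and the restrictions on $\alpha$ and $m$ are not needed.

\item[\textbf{(2)}] In section \ref{sec:cvx}, we treat convex costs. With $d_\epsilon:=\min\{d,\epsilon^{-\beta/\alpha}\}$, we give a method whose cost at fixed confidence is of order
\begin{equation}\label{eq:K}
\K(d,\epsilon):=\begin{cases}d_\epsilon^{1/\beta}\,\epsilon^{-2},&\beta>1,\\ d_\epsilon\,\epsilon^{-2}\log^2\big(e\,\epsilon^{-1/\alpha}/d_\epsilon\big),&\beta=1,\\ d_\epsilon\,\epsilon^{-2-(1-\beta)/\alpha},&\beta<1.\end{cases}
\end{equation}
There are two obstacles. The multilevel objective is not convex even when $f$ is, and uniform convergence of sample averages can require a number of samples linear in $d$ even for unbiased convex problems \cite{feldman}. We use the fact that a multilevel sample is close to an \emph{unobserved} convex function, and we construct substitutes for the subgradients of that function.

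\item[\textbf{(3)}] In section \ref{sec:lower}, we prove that no algorithm, however adaptive, improves the orders in (1) or (2).
\end{itemize}

Section \ref{sec:prelim} fixes the model and collects the tools. Section \ref{sec:ill} applies the bounds to risk estimation. As in \cite{sc}, cost always means the cost of sampling.

\section{Assumptions and Preliminaries}\label{sec:prelim}

Let $\zeta,\zeta_0,\zeta_1,\dots$ be random vectors on one probability space, with values in a set $\Theta$, and let $f:\X\times\Theta\to\mathbb R$ be Borel measurable. Put
\[
F_\ell(x)=\E f(x,\zeta_\ell),\qquad \Delta_\ell(x)=f(x,\zeta_\ell)-f(x,\zeta_{\ell-1}),\qquad f(x,\zeta_{-1}):=0 .
\]
After rescaling, we may take $\X$ inside the closed Euclidean unit ball $\mathbb B$, the Lipschitz constant equal to one, and $h_\ell=m^{-\ell}$ with $m>1$. The following three assumptions are then Assumptions 1, 4 and 5 of \cite{sc}. All constants in them are positive.

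\begin{assumption}\label{a1} $|f(x,z)-f(y,z)|\le\norm{x-y}$ for all $x,y\in\X$ and $z\in\Theta$.\end{assumption}
\begin{assumption}\label{a2} $\sup_{x\in\X}|F_\ell(x)-F(x)|\le c_1h_\ell^\alpha$ for all $\ell\ge0$.\end{assumption}
\begin{assumption}\label{a3} $\E\sup_{x\in\X}|\Delta_\ell(x)|^2\le c_2h_\ell^\beta$ for all $\ell\ge0$.\end{assumption}
\noindent The next assumption is used only where stated.
\begin{assumption}\label{a4} The set $\X$ and the functions $f(\cdot,z)$, $z\in\Theta$, are convex.\end{assumption}

Assumptions \ref{a2} and \ref{a3} give $|F_\ell-F|\le\sqrt{c_2}\sum_{j>\ell}h_j^{\beta/2}$. If $\alpha<\beta/2$, replacing $\alpha$ by $\beta/2$ therefore changes the class of problems only through the constant $c_1$. \emph{We assume $\alpha\ge\beta/2$ throughout}, including in \eqref{eq:M} and \eqref{eq:K}.

\begin{definition}
An algorithm knows $\X$, $f$ and the constants above, but not the law of $(\zeta,\zeta_0,\zeta_1,\dots)$. At each step it chooses a level $\ell$, adaptively and possibly at random, pays $1/h_\ell$, and receives an independent copy of $(\zeta_0,\dots,\zeta_\ell)$. It has budget $B$ if it never pays more than $B$ in total. Its output $\hat x\in\X$ is $\epsilon$-optimal if $F(\hat x)\le\mathfrak p^*+\epsilon$.
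\end{definition}

\begin{definition}
$\Clip(d,\epsilon,\delta)$ is the infimum of the $B$ with the following property. For all $\X\subset\mathbb B$ and $f$ satisfying Assumption \ref{a1}, some algorithm with budget $B$ is $\epsilon$-optimal with probability at least $1-\delta$ under every law satisfying Assumptions \ref{a2} and \ref{a3}. Adding Assumption \ref{a4} defines $\Ccvx(d,\epsilon,\delta)$.
\end{definition}

Our algorithms use only the pair $(\zeta_{\ell-1},\zeta_\ell)$ from each query. The constant $C$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $\alpha,\beta,m,c_1,c_2$. We always take $d\ge1$, $0<\delta\le1/8$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/e$ depends only on the same five numbers. We write
\[
t=\log(1/\delta),\qquad [y]_\tau=\max\{-\tau,\min\{y,\tau\}\},\qquad L=\min\{\ell\ge0:c_1h_\ell^\alpha\le\epsilon\}.
\]
Note that $|y-[y]_\tau|\le y^2/\tau$ and $h_L\asymp\epsilon^{1/\alpha}$. Summing geometric series and using $\alpha\ge\beta/2$ gives
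\begin{equation}\label{eq:sums}
\epsilon^{-2}\Big(\sum_{\ell=0}^Lh_\ell^{(\beta-1)/2}\Big)^2\asymp\M(\epsilon),\qquad \sum_{\ell=0}^L\frac1{h_\ell}\lesssim\M(\epsilon).
\end{equation}
Replacing $\epsilon$ by $\epsilon/C$ changes each of our rates by a constant factor. In the upper bounds it is therefore enough to reach accuracy $C\epsilon$.

The first lemma is the usual volume comparison.

\begin{lemma}\label{lem:net}
For $0<r\le1$, the set $\X$ has an $r$-net with at most $(3/r)^d$ points, and $\mathbb B$ contains at least $r^{-d}$ points at mutual distances greater than $r$.
\end{lemma}

The second takes the place of Cram\'er's bound. It is a version of Catoni's truncation argument \cite{catoni12}.

\begin{lemma}\label{lem:clip}
Let $Y_1,\dots,Y_N$ be independent copies of $Y$, where $\E Y^2\le V$. Let $\Lambda>0$ and $\tau=N/\Lambda$. Then
\[
\E\exp\Big(\pm\Lambda\Big(\frac1N\sum_{j=1}^N[Y_j]_\tau-\E Y\Big)\Big)\le\exp(\Lambda^2V/N).
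\]
\end{lemma}
\begin{proof}
We have $\exp([y]_1)\le1+y+y^2$ for every real $y$. Hence $\E\exp([\pm Y/\tau]_1)\le\exp(\pm\E Y/\tau+V/\tau^2)$. Since $(\Lambda/N)[Y]_\tau=[Y/\tau]_1$, the claim follows by independence.
\end{proof}

\subsection{Gibbs measures}

For convex $\X$ with more than one point, $dx$ denotes Lebesgue measure on its affine hull. Part (a) below is due to Kalai and Vempala \cite{kv} for linear $G$, and its extension to convex $G$ is standard.

\begin{lemma}\label{lem:gibbs}
Let $\X$ be convex, let $G:\X\to\mathbb R$ be convex and continuous, and let $\Lambda>0$. Let $\rho$ be the probability measure proportional to $e^{-\Lambda G}dx$.
\begin{itemize}
\item[(a)] $\int G\,d\rho\le\min G+d/\Lambda$.
\item[(b)] $\rho(G>\min G+a)\le2^de^{-\Lambda a/2}$ for every $a>0$.
\item[(c)] If $G-\mu\norm{\cdot}^2/2$ is convex for some $\mu>0$, and $\psi$ is $A$-Lipschitz, then
\[
\log\int e^\psi d\rho\le\int\psi\,d\rho+\frac{A^2}{2\Lambda\mu}.
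\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $z(\Lambda)=\int e^{-\Lambda(G-\min G)}dx$. Contract $\X$ by a factor $s\in(0,1]$ towards a minimizer of $G$. Convexity gives $z(\Lambda)\ge s^dz(s\Lambda)$. The derivative of the right side at $s=1$ is therefore nonnegative, which is (a). The probability in (b) is at most $e^{-\Lambda a/2}z(\Lambda/2)/z(\Lambda)$, so (b) follows from $s=1/2$. Part (c) is the Herbst bound for strongly log-concave measures; see \cite{bl} and \cite[Chapter 5]{ledoux}.
\end{proof}

\section{Uniform Convergence and Sample Complexity}

\subsection{Clipped Multilevel Monte Carlo SAA}\label{sec:lip}

Let $\Delta_\ell^j$ be copies of $\Delta_\ell$, independent over $\ell$ and $j$. The clipped MLMC-SAA minimizes
\begin{equation}\label{eq:est}
\widehat F(x)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{j=1}^{N_\ell}\big[\Delta_\ell^j(x)\big]_{\tau_\ell}
\end{equation}
over $\X$. The estimator of \cite{sc} is the case $\tau_\ell=\infty$. We start with a pointwise bound that treats all levels together.

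\begin{lemma}\label{lem:point}
Let Assumption \ref{a3} hold and let $H\ge1$. There is an estimator $\widehat F^H$ of the form \eqref{eq:est}, with cost $\lesssim H\M(\epsilon)$, such that for every $x\in\X$
\[
\E\exp\Big(\pm\frac H\epsilon\big(\widehat F^H(x)-F_L(x)\big)\Big)\le e^H,\qquad \Pb\big(|\widehat F^H(x)-F_L(x)|>2\epsilon\big)\le2e^{-H}.
\]
\end{lemma}
\begin{proof}
Put $S=\sum_{\ell=0}^Lh_\ell^{(\beta-1)/2}$, $N_\ell=\lceil c_2H\epsilon^{-2}Sh_\ell^{(\beta+1)/2}\rceil$ and $\tau_\ell=N_\ell\epsilon/H$. Then $\sum_\ell c_2h_\ell^\beta/N_\ell\le\epsilon^2/H$. Apply Lemma \ref{lem:clip} with $\Lambda=H/\epsilon$ on each level and multiply. This gives the first inequality, and Markov's inequality gives the second. The cost is at most $c_2H\epsilon^{-2}S^2+\sum_\ell1/h_\ell$, which is $\lesssim H\M(\epsilon)$ by \eqref{eq:sums}.
\end{proof}

\begin{theorem}[Uniform Convergence]\label{thm:unif}
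Let Assumptions \ref{a1}--\ref{a3} hold. There are $N_\ell$ and $\tau_\ell$ for which
\[
\Pb\Big(\sup_{x\in\X}|\widehat F(x)-F(x)|>C\epsilon\Big)\le\delta .
\]
The cost is $\lesssim(d+t)\M(\epsilon)$ if $\beta>1$, and $\lesssim(d\log\epsilon^{-1}+t)\M(\epsilon)$ if $\beta\le1$.
\end{theorem}
\begin{proof}
\textbf{Case 1 ($\beta\le1$):} Take a net of mesh $\epsilon/(2L+2)$ from Lemma \ref{lem:net}, and let $Q$ be its size. Use $\widehat F^H$ with $H=\log(2Q/\delta)\lesssim d\log\epsilon^{-1}+t$. With probability at least $1-\delta$ we have $|\widehat F^H-F_L|\le2\epsilon$ on the net. Clipping is a contraction, so $\widehat F^H-F_L$ is $(2L+2)$-Lipschitz. Adding the bias gives $\sup|\widehat F^H-F|\le4\epsilon$.

\textbf{Case 2 ($\beta>1$):} We use Dudley's chaining on each level. Let $\mathcal N_i$ be a $2^{-i}$-net with at most $e^{d(i+2)}$ points. Put
\[
i_\ell=\lceil\log_2h_\ell^{-\beta/2}\rceil,\qquad H_\ell=d(i_\ell+2)+t+\ell+3,\qquad \epsilon_\ell=\frac{\epsilon}{(\ell+1)^2},
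\]
and take $N_\ell=\lceil c_2H_\ell h_\ell^\beta\epsilon_\ell^{-2}\rceil$ and $\tau_\ell=N_\ell\epsilon_\ell/H_\ell$. Let $D_\ell$ be the level $\ell$ average in \eqref{eq:est}, and let $Z_\ell=D_\ell-\E D_\ell$.

The clipping bias satisfies $|\E D_\ell-\E\Delta_\ell|\le c_2h_\ell^\beta/\tau_\ell\le\epsilon_\ell$ everywhere. Lemma \ref{lem:clip} with $\Lambda=H_\ell/\epsilon_\ell$ gives $\Pb(|D_\ell(x)-\E\Delta_\ell(x)|>2\epsilon_\ell)\le2e^{-H_\ell}$. Hence $|Z_\ell|\le3\epsilon_\ell$ on $\mathcal N_{i_\ell}$, except with probability $2\delta e^{-\ell-3}$.

Now let $i=i_\ell+j$ with $j\ge1$. Consider the pairs $(y,y')\in\mathcal N_i\times\mathcal N_{i-1}$ with $\norm{y-y'}\le3\cdot2^{-i}$. There are at most $e^{2d(i+2)}\le e^{3jH_\ell}$ of them. Each clipped summand is $2$-Lipschitz, so Hoeffding's inequality gives
\[
\Pb\Big(|Z_\ell(y)-Z_\ell(y')|>6\cdot2^{-i}\sqrt{8jH_\ell/N_\ell}\Big)\le2e^{-4jH_\ell}.
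\]
The union of these events over all pairs and all $j$ has probability at most $2\sum_{j\ge1}e^{-jH_\ell}\le4\delta e^{-\ell-3}$. Outside the exceptional events, approximate $x$ by its nearest points in $\mathcal N_{i_\ell},\mathcal N_{i_\ell+1},\dots$. Since $Z_\ell$ is continuous and $2^{-i_\ell}\le h_\ell^{\beta/2}$,
\[
\sup_x|Z_\ell(x)|\le3\epsilon_\ell+6h_\ell^{\beta/2}\sqrt{8H_\ell/N_\ell}\sum_{j\ge1}2^{-j}\sqrt j\lesssim\epsilon_\ell .
\]
The failure probabilities sum to at most $6\delta\sum_\ell e^{-\ell-3}<\delta$, and $\sum_\ell\epsilon_\ell\le2\epsilon$. This proves the error bound. Finally $H_\ell\lesssim(\ell+1)(d+t)$, so the cost is
\[
\lesssim(d+t)\epsilon^{-2}\sum_{\ell\ge0}(\ell+1)^5h_\ell^{\beta-1}+\sum_{\ell=0}^L\frac1{h_\ell}\lesssim(d+t)\epsilon^{-2}.\qedhere
\]
\end{proof}

\begin{theorem}[Computational Complexity]\label{thm:lip}
For all $d\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$,
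\[
\Clip(d,\epsilon,\delta)\asymp\begin{cases}(d+\log\delta^{-1})\,\epsilon^{-2},&\beta>1,\\ (d\log\epsilon^{-1}+\log\delta^{-1})\,\epsilon^{-2}\log^2(\epsilon^{-1}),&\beta=1,\\ (d\log\epsilon^{-1}+\log\delta^{-1})\,\epsilon^{-2-(1-\beta)/\alpha},&\beta<1.\end{cases}
\]
The clipped MLMC-SAA attains these orders.
\end{theorem}
\begin{proof}
A minimizer $\hat x$ of $\widehat F$ satisfies $F(\hat x)-\mathfrak p^*\le2\sup|\widehat F-F|$. The upper bound thus follows from Theorem \ref{thm:unif}. The lower bound is Proposition \ref{prop:lowlip} below.
\end{proof}

To compare with \eqref{eq:old}, set $\delta=\epsilon^\gamma$. For $\beta>1$, the dimension is no longer multiplied by $\log\epsilon^{-1}$. For $\beta=1$, the factor $\epsilon^{-\log2/(\alpha\log m)}$ is replaced by $\log^2\epsilon^{-1}$. For $\beta<1$, the order is the one stated in \cite{sc}; it is now obtained from second moments and shown to be optimal. The proof of Theorem \ref{thm:unif} uses Assumption \ref{a3} only in the weaker form $\sup_x\E\Delta_\ell(x)^2\le c_2h_\ell^\beta$.

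\subsection{Convex Cost Functions}\label{sec:cvx}

Let Assumptions \ref{a1}--\ref{a4} hold. We start the telescoping sum at a level that depends on the dimension,
\[
k=\min\{\ell\ge0:d\,h_\ell^\beta\le1\},\qquad\text{so that}\qquad m^{-\beta}\le d\,h_k^\beta\le1 .
\]
Suppose for now that $k<L$. The other case is handled in the proof of Theorem \ref{thm:cvx}. Put
\[
S_\pm=\sum_{\ell=k+1}^Lh_\ell^{(\beta\pm1)/2},\qquad p_\ell=\frac{h_\ell^{(\beta+1)/2}}{S_+}\quad(k<\ell\le L),\qquad v=c_2S_+S_- .
\]
Following Rhee and Glynn \cite{rg}, draw a random level $J$ with $\Pb(J=\ell)=p_\ell$, and then a copy $\Delta'_J$ of the difference at that level. Take these independent of $(\zeta_\ell)_{\ell\ge0}$. For $\lambda>0$, a \emph{$\lambda$-draw} is a fresh copy of the random function
\begin{equation}\label{eq:draw}
Y(x)=f(x,\zeta_k)+\big[\Delta'_J(x)/p_J\big]_{1/(4\lambda)} .
\end{equation}
Its expected cost is $1/h_k+\sum_\ell p_\ell/h_\ell\le2S_-/S_+$. The function $Y$ need not be convex. The next lemma couples it with a convex function that has nearly the right mean. This function is used only in the analysis.

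\begin{lemma}\label{lem:hidden}
A $\lambda$-draw can be written as $Y=\varphi+\xi$, where $\varphi$ is a random convex $1$-Lipschitz function and, for all $x\in\X$ and $|s|\le2\lambda$,
\[
|\E Y(x)-F_L(x)|\le4\lambda v,\qquad|\E\varphi(x)-F_L(x)|\le4\lambda v,\qquad\E e^{s\xi(x)}\le e^{32\lambda^2v}.
\]
\end{lemma}
\begin{proof}
Let $\tau=1/(4\lambda)$ and $A=\sup_x|f(x,\zeta_L)-f(x,\zeta_k)|$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E A^2\le c_2\Big(\sum_{\ell=k+1}^Lh_\ell^{\beta/2}\Big)^2\le v .
\]
Set $\varphi=f(\cdot,\zeta_L)$ if $A\le\tau$, and $\varphi=f(\cdot,\zeta_k)$ otherwise. Then $|\E\varphi(x)-F_L(x)|\le\E[A\mathbf 1_{A>\tau}]\le v/\tau$.

The variable $\Delta'_J(x)/p_J$ has mean $F_L(x)-F_k(x)$ and second moment at most $\sum_\ell c_2h_\ell^\beta/p_\ell=v$. Clipping changes its mean by at most $v/\tau$. This proves the first two bounds.

Finally, $\xi(x)$ is the sum of $f(x,\zeta_k)-\varphi(x)$ and the clipped term in \eqref{eq:draw}. Each is bounded by $\tau$ and has second moment at most $v$. Hence $|s\xi(x)|\le1$ and $\E\xi(x)^2\le4v$. Also $|\E\xi(x)|\le8\lambda v$. The last bound now follows from $e^y\le1+y+y^2$ for $|y|\le1$.
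\end{proof}

The method has two stages. The first produces a probability measure on $\X$ that gives enough weight to good points. The second runs projected gradient descent, with directions selected by means of this measure. Put
\[
\Lambda=\frac d\epsilon,\qquad T=\Big\lceil\frac{1+dv}{\epsilon^2}\Big\rceil,\qquad q=\lceil\log_2\epsilon^{-1}\rceil,\qquad R(x)=\frac\epsilon2\norm x^2 .
\]
For continuous $U$, write $Z(U)=\int_\X e^{-\Lambda U}dx$ and $\pi_U=Z(U)^{-1}e^{-\Lambda U}dx$.

\medskip\noindent\textit{Stage 1.} Set $U_0=R$. For $j=1,\dots,q$, let $n_j=\lceil(2/3)^{q-j}T\rceil$, let $\bar Y_j$ be the average of $n_j$ independent $(\Lambda/n_j)$-draws, and set
\[
U_j=\tfrac12\big(U_{j-1}+\bar Y_j+R\big).
\]

\noindent\textit{Stage 2.} Set $\lambda=\Lambda/T$, $\eta=2/\sqrt T$ and $W_0=\pi_{U_q}$, and fix $x_1\in\X$. For $i=1,\dots,T$, take a $\lambda$-draw $Y_i$ and define
\[
r_i(u,g)=Y_i(x_i)-Y_i(u)-\langle g,x_i-u\rangle .
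\]
Let $g_i$ be the minimizer of least norm, over $g\in\mathbb B$, of the convex function
\begin{equation}\label{eq:greedy}
g\mapsto\int e^{\lambda r_i(u,g)}\,W_{i-1}(du).
\end{equation}
Set $W_i(du)=e^{\lambda r_i(u,g_i)}W_{i-1}(du)$, and let $x_{i+1}$ be the projection of $x_i-\eta g_i$ onto $\X$. The output is $\bar x=T^{-1}\sum_{i=1}^Tx_i$.

\medskip
The number $r_i(u,g)$ measures by how much $g$ violates the subgradient inequality for $Y_i$ at the point $u$. Rule \eqref{eq:greedy} keeps the accumulated violation small for most $u$. It is an exponential potential strategy in the manner of Blackwell approachability \cite{blackwell,cbl}. Comparison with a population Gibbs measure is the localization idea of Catoni \cite{catoni07}. The dimension-free generalization of regularized Gibbs measures for convex losses was shown by Gopi, Lee and Liu \cite{gll}. Our measures $\pi_{U_j}$ need not be log-concave, and $\xi$ is correlated with $\varphi$. The repeated halving in Stage 1 allows us to treat $\varphi$ and $\xi$ separately.

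\begin{lemma}\label{lem:prior}
Let $G=F_L+R$ and $\rho=\pi_G$. Then $\E\,\KL(\rho\,\|\,\pi_{U_q})\le82\,d$.
\end{lemma}
\begin{proof}
Put
\begin{equation}\label{eq:D}
D_j=\KL(\rho\,\|\,\pi_{U_j})=\log Z(U_j)-\log Z(G)+\Lambda\int(U_j-G)\,d\rho .
\end{equation}
The oscillation of $F_L$ is at most $2$, so $D_0\le2\Lambda$. Fix $j\ge1$ and write $n=n_j$. Decompose the draws of batch $j$ as $\varphi_i+\xi_i$ by Lemma \ref{lem:hidden}. The pairs $(\varphi_i,\xi_i)$ are i.i.d.\ and independent of $U_{j-1}$. Let $\bar\varphi$ and $\bar\xi$ be the averages. By Cauchy--Schwarz,
\begin{equation}\label{eq:split}
\log Z(U_j)\le\tfrac12\log Z(U_{j-1}+\bar\xi)+\tfrac12\log Z(\bar\varphi+R).
\end{equation}

Lemma \ref{lem:hidden} gives $\E e^{-\Lambda\bar\xi(x)}\le e^{32\Lambda^2v/n}$ for every $x$. Conditioning on $U_{j-1}$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:first}
\E\log Z(U_{j-1}+\bar\xi)\le\E\log Z(U_{j-1})+32\Lambda^2v/n .
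\end{equation}

For the second term of \eqref{eq:split}, let $\Phi=\E\varphi_1$, and interpolate by
\[
V_i=R+\frac1n\Big(\sum_{a=1}^i\varphi_a+(n-i)\Phi\Big),\qquad0\le i\le n .
\]
Each $V_i$ is $\epsilon$-strongly convex, and $\varphi_i-\Phi$ is $2$-Lipschitz. By Lemma \ref{lem:gibbs}(c),
\[
\log\frac{Z(V_i)}{Z(V_{i-1})}=\log\int e^{-\Lambda(\varphi_i-\Phi)/n}d\pi_{V_{i-1}}\le-\frac\Lambda n\int(\varphi_i-\Phi)\,d\pi_{V_{i-1}}+\frac{2\Lambda}{\epsilon n^2}.
\]
The last integral has mean zero, because $\varphi_i$ is independent of $V_{i-1}$. Moreover $|V_0-G|\le4\Lambda v/n$ by Lemma \ref{lem:hidden}. Summing over $i$ gives
\begin{equation}\label{eq:second}
\E\log Z(\bar\varphi+R)\le\log Z(G)+\frac{4\Lambda^2v}n+\frac{2\Lambda}{\epsilon n}.
\end{equation}

For the last term of \eqref{eq:D}, note that $U_j-G=\frac12(U_{j-1}-G)+\frac12(\bar Y_j-F_L)$. Since $\rho$ is deterministic, $\Lambda\E\int(\bar Y_j-F_L)d\rho\le4\Lambda^2v/n$. Combining this with \eqref{eq:D}--\eqref{eq:second} yields
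\[
\E D_j\le\tfrac12\E D_{j-1}+\frac{20\Lambda^2v+\Lambda/\epsilon}{n_j}\le\tfrac12\E D_{j-1}+20d\,(3/2)^{q-j}.
\]
Therefore $\E D_q\le2^{-q}\cdot2\Lambda+20d\sum_{i\ge0}(3/4)^i\le82d$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $k<L$. Then $\E F(\bar x)-\mathfrak p^*\le128\,\epsilon$, and the expected cost of the two stages is $\lesssim\K(d,\epsilon)$.
\end{theorem}
\begin{proof}
Write the draws of Stage 2 as $Y_i=\varphi_i+\xi_i$. The function $\varphi_i$ extends to the convex $1$-Lipschitz function $x\mapsto\min_{y\in\X}\{\varphi_i(y)+\norm{x-y}\}$ on $\mathbb R^d$. It therefore has a subgradient $g_i^\circ\in\mathbb B$ at $x_i$, and
\[
r_i(u,g_i^\circ)\le\xi_i(x_i)-\xi_i(u)\qquad\text{for all }u\in\X .
\]
The algorithm does not know $g_i^\circ$, but $g_i^\circ$ is a competitor in \eqref{eq:greedy}. Hence
\[
W_i(\X)\le\int e^{\lambda(\xi_i(x_i)-\xi_i(u))}\,W_{i-1}(du).
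\]
The pair $(x_i,W_{i-1})$ is independent of $\xi_i$. By Cauchy--Schwarz and Lemma \ref{lem:hidden} with $s=\pm2\lambda$, the conditional mean of the integrand is at most $e^{32\lambda^2v}$. It follows that $\E W_T(\X)\le e^{32T\lambda^2v}$.

Apply the variational inequality $\int\psi\,d\rho\le\log\int e^\psi dW_0+\KL(\rho\|W_0)$ to $\psi=\lambda\sum_ir_i(\cdot,g_i)$. Use Jensen's inequality, Lemma \ref{lem:prior}, and the relations $\lambda v\le\epsilon$ and $\lambda T=d/\epsilon$. This gives
\begin{equation}\label{eq:resid}
\frac1T\,\E\sum_{i=1}^T\int r_i(u,g_i)\,\rho(du)\le32\lambda v+\frac{82d}{\lambda T}\le114\,\epsilon .
\end{equation}

Next we use the standard bound for projected gradient steps \cite{zinkevich}. For every $u\in\X$ we have $\norm{x_{i+1}-u}^2\le\norm{x_i-u}^2-2\eta\langle g_i,x_i-u\rangle+\eta^2$, and so
\begin{equation}\label{eq:ogd}
\frac1T\sum_{i=1}^T\langle g_i,x_i-u\rangle\le\frac2{\eta T}+\frac\eta2=\frac2{\sqrt T}\le2\epsilon .
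\end{equation}
Since $Y_i$ is independent of $x_i$, Lemma \ref{lem:hidden} gives
\[
\E F_L(x_i)-\int F_L\,d\rho\le\E\int\big(Y_i(x_i)-Y_i(u)\big)\rho(du)+8\epsilon .
\]
Average over $i$ and use \eqref{eq:resid}, \eqref{eq:ogd} and the convexity of $F_L$. We get $\E F_L(\bar x)\le\int F_L\,d\rho+124\epsilon$. By Lemma \ref{lem:gibbs}(a), $\int F_L\,d\rho\le\min G+\epsilon\le\min F_L+3\epsilon/2$. Since $|F_L-F|\le\epsilon$, the error bound follows.

The number of draws is $T+\sum_jn_j\le4T+q\le5T$. We have $dS_+S_-\ge dh_{k+1}^\beta\ge m^{-2\beta}$, so $T\lesssim dS_+S_-\epsilon^{-2}$. The expected cost is therefore $\lesssim dS_-^2\epsilon^{-2}$. As $k<L$, we have $d\le h_L^{-\beta}$ and thus $d_\epsilon\asymp d$. Finally,
\[
S_-^2\lesssim\begin{cases}h_k^{\beta-1}\asymp d^{1/\beta-1},&\beta>1,\\ (L-k)^2\lesssim\log^2(e\,\epsilon^{-1/\alpha}/d_\epsilon),&\beta=1,\\ h_L^{\beta-1}\asymp\epsilon^{-(1-\beta)/\alpha},&\beta<1.\end{cases}
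\]
In each case $dS_-^2\epsilon^{-2}\lesssim\K(d,\epsilon)$.
\end{proof}

\begin{theorem}[Computational Complexity]\label{thm:cvx}
For all $d\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$, with $t=\log(1/\delta)$,
\[
\K(d,\epsilon)+t\,\M(\epsilon)\ \lesssim\ \Ccvx(d,\epsilon,\delta)\ \lesssim\ \min\big\{t\,\K(d,\epsilon),\ (d+t)\M(\epsilon)\big\}.
\]
In particular, $\Ccvx(d,\epsilon,1/8)\asymp\K(d,\epsilon)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:lowcvx} below.

\emph{The bound $t\K$.} We first need a method with expected error at most $128\epsilon$ and expected cost at most some $B_0\lesssim\K$. For $k<L$, Theorem \ref{thm:conv} provides one. For $k\ge L$ we have $d_\epsilon\asymp\epsilon^{-\beta/\alpha}$, so $\K\asymp\epsilon^{-2-1/\alpha}$ in all three regimes. In that case run ordinary projected stochastic subgradient descent on $\lceil\epsilon^{-2}\rceil$ samples of $f(\cdot,\zeta_L)$. Its cost is $\lesssim\K$, and by \eqref{eq:ogd} its average iterate has expected error at most $4\epsilon$.

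Stop the method, and return an arbitrary point, if it is about to exceed the budget $4B_0$. By Markov's inequality, the result is $512\epsilon$-optimal with probability at least $1/2$. Among $Q=\lceil\log_2(2/\delta)\rceil$ independent runs, one succeeds with probability at least $1-\delta/2$. Select among the $Q$ outputs by minimizing an independent copy of $\widehat F^H$ with $H=\log(4Q/\delta)$. By Lemma \ref{lem:point}, the selection loses at most $6\epsilon$, except with probability $\delta/2$. The total budget is $\lesssim t\K+t\M$, and \eqref{eq:M} and \eqref{eq:K} show that $\M\lesssim\K$.

\emph{The bound $(d+t)\M$.} Let $H=d+t$ and $\Lambda'=H/(2\epsilon)$. Draw $\hat x$ from the density proportional to $\exp(-\Lambda'\widehat F^H)$. Let $\rho'$ be the probability measure proportional to $e^{-\Lambda'F_L}dx$, and put $E=\widehat F^H-F_L$ and $A=\{F_L>\min F_L+8\epsilon\}$. By Jensen's inequality, $(\int e^{-\Lambda'E}d\rho')^{-1}\le\int e^{\Lambda'E}d\rho'$. Therefore
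\[
\Pb(\hat x\in A)\le\int_A\int_\X\E e^{\Lambda'(E(y)-E(x))}\rho'(dy)\rho'(dx)\le e^H\rho'(A)\le2^de^{-H}\le\delta .
\]
The second inequality uses Cauchy--Schwarz and Lemma \ref{lem:point}, and the third uses Lemma \ref{lem:gibbs}(b). Every point outside $A$ is $10\epsilon$-optimal.
\end{proof}

The two sides of Theorem \ref{thm:cvx} also agree in their dependence on $\delta$ in three situations: when $d\lesssim t$; when $\beta<1$ and $d\le\epsilon^{-\beta/\alpha}$; and when $\beta=1$ and $d\le\epsilon^{-1/(2\alpha)}$. In each of them $\Ccvx\asymp(d+t)\M(\epsilon)$.

\section{Lower Bound Analysis}\label{sec:lower}

We use the testing methods of Fano and Assouad \cite[Chapter 2]{tsybakov}. In both constructions $\X=\mathbb B$, and a signal of total size $8\epsilon$ is divided equally among a set of levels. Put
\[
\kappa_0=\min\{1,c_1,\sqrt{c_2}\},\qquad\kappa=\tfrac18\kappa_0(1-m^{-\beta/2}),\qquad a_\ell=\kappa h_\ell^{\beta/2}.
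\]
Let $L'$ be the largest $\ell$ with $\kappa h_\ell^\alpha\ge16\epsilon$. Then $h_{L'}\asymp\epsilon^{1/\alpha}$. For a nonempty set $I\subset\{0,\dots,L'\}$ put
\[
b=\frac{8\epsilon}{|I|},\qquad B_I=\epsilon^{-2}|I|^2\min_{\ell\in I}h_\ell^{\beta-1}.
\]
Since $\alpha\ge\beta/2$, these choices give
\begin{equation}\label{eq:adm}
\sum_{\ell\in I}a_\ell\le\frac{\kappa_0}8h_{\min I}^{\beta/2},\qquad\text{and}\qquad b\le\frac{a_\ell}2,\quad8\epsilon\le c_1h_\ell^\alpha\quad\text{for }\ell\le L'.
\end{equation}

Each level $\ell\in I$ will carry random signs with means in $[-b/a_\ell,b/a_\ell]$. The Kullback--Leibler divergence between two such signs, with means $\mu$ and $\mu'$, is at most their $\chi^2$-divergence $(\mu-\mu')^2/(1-\mu'^2)\le6b^2/a_\ell^2$. A query at level $j$ reveals only signs of levels $\ell\le j$, and
\begin{equation}\label{eq:info}
\sum_{\ell\in I,\ \ell\le j}\frac{6b^2}{a_\ell^2}\le\frac{6b^2}{\kappa^2}\Big(\max_{\ell\in I}h_\ell^{1-\beta}\Big)\sum_{\ell\le j}\frac1{h_\ell}\lesssim\frac1{B_Ih_j}.
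\end{equation}
We need two standard facts. First, suppose that for every $j$ the divergence between two laws of a level $j$ query is at most $c/h_j$. By the chain rule, the divergence between the two laws of the full transcript of any algorithm with budget $B$ is then at most $cB$. Second, for every event $A$,
\begin{equation}\label{eq:test}
\KL(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2 .
\end{equation}

\subsection{Lipschitz Cost Functions}

\begin{proposition}\label{prop:lowlip}
We have $\Clip\gtrsim(d+t)\M(\epsilon)$ if $\beta>1$, and $\Clip\gtrsim(d\log\epsilon^{-1}+t)\M(\epsilon)$ if $\beta\le1$.
\end{proposition}
\begin{proof}
Choose
\begin{equation}\label{eq:I}
I=\{0\}\ \ (\beta>1),\qquad I=\{\lceil L'/2\rceil,\dots,L'\}\ \ (\beta=1),\qquad I=\{L'\}\ \ (\beta<1).
\end{equation}
In each case $B_I\asymp\M(\epsilon)$. Let $r=h_{\min I}^{\beta/2}/8$. Lemma \ref{lem:net} gives a set $\mathcal W\subset\mathbb B$ of at least $(2r)^{-d}\ge4^d$ points at mutual distances greater than $2r$. Thus $\log|\mathcal W|\gtrsim d$ always, and $\log|\mathcal W|\gtrsim d\log\epsilon^{-1}$ if $\beta\le1$.

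The functions $\psi_w(x)=(1-\norm{x-w}/r)_+$, $w\in\mathcal W$, have disjoint supports. Hence
\[
f(x,z)=\sum_{w\in\mathcal W}z_w\psi_w(x),\qquad z\in[-r,r]^{\mathcal W},
\]
satisfies Assumption \ref{a1}. Take independent signs $\sigma_{\ell,w}$ and set
\[
\zeta_j=\Big(\sum_{\ell\in I,\ \ell\le j}a_\ell\sigma_{\ell,w}\Big)_{w\in\mathcal W},\qquad\zeta=\zeta_{L'} .
\]
By \eqref{eq:adm}, these vectors lie in $[-r,r]^{\mathcal W}$. Under the law $P_\circ$, all signs have mean zero. Under $P_w$, the signs $\sigma_{\ell,w}$ have means $-b/a_\ell$ and all other signs have mean zero, so that $F=-8\epsilon\psi_w$. We always have $\sup|\Delta_\ell|\le a_\ell$. The bias is at most $8\epsilon$ below level $L'$ and vanishes from level $L'$ on. Assumptions \ref{a2} and \ref{a3} therefore hold.

Consider a successful algorithm with budget $B$, and use the same symbols for the laws of its transcript. The events $A_w=\{\psi_w(\hat x)>0\}$ are disjoint, and $P_w(A_w)\ge1-\delta$. Choose $w$ with $P_\circ(A_w)\le1/|\mathcal W|\le1/4$. Applying \eqref{eq:test} to $A_w$ and to its complement gives
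\[
\KL(P_w\|P_\circ)\ge\tfrac78\log|\mathcal W|-\log2\ge\tfrac38\log|\mathcal W|,\qquad\KL(P_\circ\|P_w)\ge\tfrac34t-\log2\ge\tfrac13t .
\]
The two laws differ in one sign on each level of $I$. By \eqref{eq:info}, both divergences are $\lesssim B/B_I$. Hence $B\gtrsim(\log|\mathcal W|+t)\M(\epsilon)$.
\end{proof}

\subsection{Convex Cost Functions}

The next construction reveals one random coordinate per sample, as in the single-level lower bounds of Agarwal, Bartlett, Ravikumar and Wainwright \cite{abrw}. The Lipschitz condition allows about $h_\ell^{-\beta}$ coordinates to be active at level $\ell$. This is the origin of the exponent $1/\beta$.

\begin{proposition}\label{prop:lowcvx}
We have $\Ccvx\gtrsim\K(d,\epsilon)+t\,\M(\epsilon)$.
\end{proposition}
\begin{proof}
Let $n\in\{1,\dots,d\}$ and $I$ satisfy $nh_{\min I}^\beta\le1$, and put $r=n^{-1/2}$. In this proof $x_i$ denotes the $i$th coordinate of $x$. For $z=(i,y)\in\{1,\dots,n\}\times[-\kappa_0r,\kappa_0r]$, define
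\[
f(x,z)=\frac yr\,[x_i]_r+\kappa_0(|x_i|-r)_+ .
\]
As a function of $x_i$, this has the successive slopes $-\kappa_0\le y/r\le\kappa_0$. It is therefore convex and $1$-Lipschitz.

For $\theta\in\{-1,1\}^n$, define a law $P_\theta$ as follows. Draw $\iota$ uniformly from $\{1,\dots,n\}$. Given $\iota$, draw independent signs $\sigma_\ell$, $\ell\in I$, with means $-\theta_\iota b/a_\ell$. Set
\[
\zeta_j=\Big(\iota,\sum_{\ell\in I,\ \ell\le j}a_\ell\sigma_\ell\Big),\qquad\zeta=\zeta_{L'} .
\]
The second component lies in $[-\kappa_0r,\kappa_0r]$ by \eqref{eq:adm}. We have $|\Delta_0|\le\kappa_0$, and $|\Delta_\ell|\le a_\ell$ for $\ell\ge1$. The bias is bounded as in the previous proof. So all four assumptions hold, and
\[
F(x)=\frac1n\sum_{i=1}^n\Big(-8\epsilon\,\theta_i\frac{[x_i]_r}r+\kappa_0(|x_i|-r)_+\Big).
\]
The minimum is $-8\epsilon$, attained at $(r\theta,0)\in\mathbb B$. An $\epsilon$-optimal $x$ has $\theta_ix_i\le0$ for at most $n/8$ indices.

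Given a successful algorithm with budget $B$, estimate $\theta_i$ by the sign of $\hat x_i$. Under every $P_\theta$, the expected fraction of wrong signs is at most $1/8+\delta\le1/4$. Average over $\theta$, pairing vectors that differ only in coordinate $i$. This shows that some such pair has transcript laws at total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. On the other hand, the laws of a single query differ only on the event $\iota=i$, which has probability $1/n$. By \eqref{eq:info}, the divergence is $\lesssim B/(nB_I)$. Hence
\[
B\gtrsim nB_I .
\]

Now take $k'=\min\{k,L'\}$ and $n=\min\{d,\lfloor h_{k'}^{-\beta}\rfloor\}$, so that $n\asymp h_{k'}^{-\beta}\asymp d_\epsilon$.

\noindent\textbf{Case 1 ($\beta>1$):} With $I=\{k'\}$ we get $nB_I\asymp\epsilon^{-2}/h_{k'}\asymp d_\epsilon^{1/\beta}\epsilon^{-2}$.

\noindent\textbf{Case 2 ($\beta=1$):} With $I=\{k',\dots,L'\}$ we get $nB_I\asymp d_\epsilon\epsilon^{-2}|I|^2$, where $|I|=1+\log_m(h_{k'}/h_{L'})\asymp\log(e\,\epsilon^{-1/\alpha}/d_\epsilon)$.

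\noindent\textbf{Case 3 ($\beta<1$):} With $I=\{L'\}$ we get $nB_I\asymp d_\epsilon\epsilon^{-2-(1-\beta)/\alpha}$.

This proves $\Ccvx\gtrsim\K$. For the remaining term, take $n=1$ and $I$ as in \eqref{eq:I}. The event $\{\hat x_1>0\}$ has probability at least $7/8$ when $\theta=1$, and at most $\delta$ when $\theta=-1$. By \eqref{eq:test} the divergence is at least $t/2$, so $B\gtrsim tB_I\asymp t\M(\epsilon)$.
\end{proof}

All the random variables in these two constructions are bounded. The lower bounds therefore remain valid if finite moment generating functions are assumed, as in \cite{sc}.

\section{Illustration}\label{sec:ill}

The Conditional Value-at-Risk of a loss $\zeta$ at level $\vartheta$ is the value of \eqref{eq:problem} for the convex cost $f(x,z)=x+(z-x)_+/(1-\vartheta)$, on an interval containing a $\vartheta$-quantile. For the Euler--Maruyama example in \cite{sc}, the parameters are $d=1$, $\alpha=\beta=1$ and $m=4$. At confidence $1-\epsilon^\gamma$ with $\gamma$ fixed, \eqref{eq:old} gives a cost of order $\epsilon^{-5/2}\log\epsilon^{-1}$. Theorem \ref{thm:unif} gives $\epsilon^{-2}\log^3\epsilon^{-1}$, both for an $\epsilon$-optimal point and for the optimal value.

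Next consider a convex problem in $d\le\epsilon^{-2}$ variables that satisfies the assumptions with the Milstein rates $\alpha=1$ and $\beta=2$, and with constants independent of $d$. At confidence $1-\epsilon^\gamma$, \eqref{eq:old} gives $d\,\epsilon^{-2}\log\epsilon^{-1}$, and Theorem \ref{thm:cvx} gives $\sqrt d\,\epsilon^{-2}\log\epsilon^{-1}$. At fixed confidence the cost is $\sqrt d\,\epsilon^{-2}$, against $\epsilon^{-3}$ for stochastic subgradient descent on the finest level. For a particular model these are upper bounds only, since the lower bounds concern the worst problem in the class.

\section{Discussion and Conclusion}

Theorem \ref{thm:lip} settles the sampling complexity of problem \eqref{eq:problem} under the assumptions of \cite{sc}, jointly in the dimension, the accuracy and the confidence. Clipping the level differences, with suitable sample sizes, makes MLMC-SAA optimal among all adaptive methods. Theorem \ref{thm:cvx} shows what convexity adds. For $\beta\le1$ it removes the factor $\log\epsilon^{-1}$ that multiplies $d$. For $\beta>1$ it replaces $d$ by $d^{1/\beta}$ at fixed confidence. In all regimes, the advantage of the hierarchy over a single fine level disappears at fixed confidence once $d$ reaches $\epsilon^{-\beta/\alpha}$.

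Two questions remain open. Outside the ranges listed after Theorem \ref{thm:cvx}, our bounds for convex costs may differ by a factor of at most order $\log\delta^{-1}$, and we have not determined the exact dependence on $\delta$ there. Also, the two-stage method evaluates integrals against measures that need not be log-concave, and we do not claim that it runs in time polynomial in $d$. It would be useful to know whether a polynomial-time method can attain the sampling cost $d^{1/\beta}\epsilon^{-2}$.

\end{document}
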